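# A Sharp Limit on Stable Local Search with Lookahead for Random NK-Landscapes with Large K

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Whitley and Chen showed that a modified steepest descent can use a statistical lookahead at constant average cost per move. This paper bounds what lookahead can gain on NK- and NKq-Landscapes with random neighborhoods, when first $N\to\infty$ and then $k=K+1\to\infty$. Let $\sigma$ be the standard deviation of a table entry. With high probability, plain steepest descent gets at least $(2-o(1))\sigma N\sqrt{\ln k/k}$ below the mean evaluation, and no *stable* algorithm gets more than $(2+o(1))\sigma N\sqrt{\ln k/k}$ below it. Stable means that redrawing one lookup table changes $o(\sqrt N)$ output bits in root mean square. This includes searches of $O(N)$ steps that sample a bounded number of variables per step and judge them by neighborhood averages of any radius, or by exact lookahead of bounded depth. A sampled steepest descent with no lookahead meets the bound, although the global optimum is $\Omega(\sigma N)$ below the mean. We do not show that exact steepest descent is itself stable.

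**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Theory, Algorithms

**Keywords:** NK-Landscapes, Lookahead, Steepest Descent, Lower Bounds

## 1. INTRODUCTION

Lookahead is cheap on NK-Landscapes. Whitley and Chen [16] use the Walsh decomposition to guide a modified steepest descent by $Avg(N(x))$, the mean evaluation of the neighbors of $x$, in $O(1)$ average time per move. Their experiments find no significant benefit on NK-Landscapes and a clear one on NKq-Landscapes [7], and they propose looking further ahead. Averages over Hamming spheres of any radius can be computed efficiently [14], and so can the improving moves in a ball of fixed radius [4]. We ask how much better a solution these tools can buy.

Define the *depth* of a solution as its distance below the mean evaluation, in units of $\sigma$, and let $u=\sqrt{\ln k/k}$. For random neighborhoods and large fixed $k$, we prove two results that hold with high probability as $N\to\infty$.

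1. Steepest descent reaches depth $(2-\varepsilon)uN$ in $O(N/k)$ moves, with or without the lookahead of [16] (Theorem 1).
2. No stable algorithm exceeds depth $(2+\varepsilon)uN$ (Theorem 2).

Stability does not limit computation or the number of table entries read. This matters because an average at large radius depends on every entry. The leading constant also matters: a bound of the right order would still allow lookahead to double the depth.

Weinberger [15] estimated heuristically that local optima have depth $\sqrt2\,uN$. Hwang et al. [10] found that random and adjacent neighborhoods behave differently at large $k$. The rigorous results of Durrett and Limic [5] and of Chen and Tang [3] concern adjacent neighborhoods. The latter prove overlap gaps when $K$ is proportional to $N$.

The use of overlap gaps against local algorithms is due to Gamarnik and Sudan [6]. The closest work to Theorem 2 is that of Huang and Sellke [8], who obtain tight bounds for Lipschitz algorithms on mean field spin glasses. We borrow their idea of running an algorithm on a tree of correlated instances. Jones et al. [11] transfer those bounds to random constraint problems whose constraint density tends to infinity. An NK-Landscape has density one, so that transfer does not apply. For random $k$-SAT with large $k$, Bresler and Huang [2] prove a barrier within a factor of about 4.9 of the density that known algorithms reach. Here we work directly in the sparse model, and the constants match.

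## 2. THE CORRELATION STRUCTURE

Subfunction $i$ depends on a set $S_i$ consisting of variable $i$ and $K$ others, chosen uniformly and independently for each $i$. We call these sets the *graph*. Two variables are adjacent if they share a subfunction. Table entries are independent and uniform on $[0,1]$ (NK) or on $\{0,\dots,q-1\}$ with $q\ge2$ (NKq). Their mean is $\mu$. The sum $f$ of the subfunctions is minimized, so the depth
$$F(x)=(\mu N-f(x))/\sigma$$
is maximized.

From now on an *entry* is a normalized entry $\xi$ of $F$. It is symmetric, has variance 1, and satisfies $|\xi|\le\sqrt3$ and $Ee^{\lambda\xi}\le e^{\lambda^2/2}$. The last bound follows from the product formula for $\sinh$, which writes $Ee^{\lambda\xi}$ as $\prod_n(1+c_n\lambda^2)$ with $c_n\ge0$ and $\sum c_n=1/2$.

Write $L=\ln k$. The terms "whp" (with high probability) and $o(1)$ refer to $N\to\infty$ with $k$ fixed. A term $o_k(1)$ vanishes when $k\to\infty$ afterwards. Standard concentration inequalities are used as stated in [1].

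The natural unit of distance is $N/k$ bits. For vectors in $\mathbb R^N$ put
$$|y|=\frac kN\sum_v|y_v|,\qquad \langle y,y'\rangle=\frac kN\sum_vy_vy'_v,\qquad \|y\|^2=\langle y,y\rangle .$$
Sets are identified with their indicator vectors, so $|D|$ is $k/N$ times the cardinality of $D$. Let $\nu_p(D)=\frac1N\#\{i\le p: S_i\cap D=\emptyset\}$.

**Lemma 1.**
For large $k$, whp the following hold for all $p$ and $D$:

(a) $\nu_p(D)$ is within $k^{-1/3}$ of $(p/N)e^{-|D|}$.

(b) If $|D|\ge1$ then $\nu_N(D)\le\omega(|D|)$, where $\omega(s)=e^{1-s/4}+(8/k)\ln(ek/s)$.

**Proof:**
(a) There are at most $e^{NL^2/k}$ sets with $|D|\le L$. For each, $E\nu_p(D)=(p/N)e^{-|D|}+O(L^2/k)$. By Hoeffding's inequality, a deviation of $k^{-1/3}/2$ has probability at most $2\exp(-Nk^{-2/3}/2)$, so a union bound applies. For larger sets, monotonicity puts both quantities in $[0,k^{-1/3}]$.

(b) Let $|D|=s$ and $\omega=\omega(s)$. The sets $S_i$ miss $D$ independently, each with probability at most $e^{-s/2}$. Hence
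$$P(\nu_N(D)\ge\omega)\le (e^{1-s/2}/\omega)^{\omega N}\le e^{-s\omega N/4}\le(ek/s)^{-2sN/k}.$$
There are at most $(ek/s)^{sN/k}$ sets of this size. Sum over the sizes. □

Extend $F$ multilinearly to $[0,1]^N$, so that $F(x)$ is the mean depth of an independent Boolean rounding of $x$. Let
$$d(x,x')=|x|+|x'|-2\langle x,x'\rangle .$$
This is $E|D|$, where $D$ is the set on which independent roundings of $x$ and $x'$ differ. Thus $d$ obeys the triangle inequality and is unchanged by complementing a coordinate in both points.

Fix a graph satisfying Lemma 1. Suppose $F$ and $F'$ share their first $p$ tables and are otherwise independent. Then $\mathrm{Cov}(F(x),F'(x'))=N\,E\nu_p(D)$. Since $|D|$ concentrates, we have, uniformly in $x$ and $x'$,
$$\left|\tfrac1N\mathrm{Cov}(F(x),F'(x'))-\tfrac pN e^{-d(x,x')}\right|\le k^{-1/3}+o(1),\tag{1}$$
$$0\le\tfrac1N\mathrm{Cov}(F(x),F'(x'))\le\omega(s)+o(1)\quad\text{if } d(x,x')\ge s+1\ge2.\tag{2}$$

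The next lemma is a form of the selection bias bound of Russo and Zou [12].

**Lemma 2.**
Let $G_1,\dots,G_m$ be linear forms in independent entries, with variances $s_1^2,\dots,s_m^2$. Let $I$ be a random index, depending arbitrarily on the entries, with entropy $H(I)$ in nats. Then $EG_I\le\sqrt{2H(I)\,Es_I^2}$.

**Proof:**
Let $\pi$ be the law of $I$. For $\lambda>0$,
$$E\big[\pi(I)e^{\lambda G_I-\lambda^2s_I^2/2}\big]\le\sum_i\pi(i)\,Ee^{\lambda G_i-\lambda^2s_i^2/2}\le1.$$
Jensen's inequality gives $\lambda EG_I\le H(I)+\lambda^2Es_I^2/2$. Optimize $\lambda$. □

By subadditivity and concavity of entropy, a random set $D$ with $E|D|=s$ satisfies
$$H(D)\le (sN/k)\ln(ek/s)\le(s+1/L)\,u^2N.\tag{3}$$

## 3. STEEPEST DESCENT

Let $g_v(x)$ be the increase in depth when bit $v$ of $x$ is flipped. The starting point $x_0$ is independent of the landscape.

### 3.1 The depth that is reached

**Lemma 3.**
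Fix $\varepsilon\in(0,1)$ and $s>0$. For large $k$, whp every Boolean $x$ with $d(x,x_0)\le s$ has at least $N/k$ variables $v$ with
$$g_v(x)\ge(2-\varepsilon)ku-kF(x)/N.$$

**Proof:**
We use Kolmogorov's lower exponential bound [13, Theorem 5.2.2]. For every $\gamma>0$ there is a $C$ with the following property. If $Z$ is a sum of independent centered terms bounded by 4, with variance $\varsigma^2$, then $P(Z>z\varsigma)\ge e^{-(1+\gamma)z^2/2}$ for $C\le z\le\varsigma/C$.

Put $\ell=(1-\varepsilon/4)ku$ and $\pi=k^{-1/2+\varepsilon/8}$. For large $k$ it follows that
$$\varsigma^2\ge k-2k^{3/4}\quad\Longrightarrow\quad P(Z\ge\ell)\ge\pi.\tag{4}$$

Call a variable *light* if it occurs in fewer than $k-2k^{3/4}$ subfunctions. By the Chernoff and bounded difference inequalities, whp at most $N/k$ variables are light. There are at most $e^{2sLN/k}$ points $x$ to consider. It therefore suffices to show that, for fixed $x$, the probability that $x$ fails while there are at most $N/k$ light variables is $\exp(-\Omega(\pi^2N))$.

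Let $a_i$ be the entry that $x$ reads in table $i$. The $a_i$ are independent of each other and of the graph, and their average is $\bar a=F(x)/N$. Except with probability $\exp(-\Omega(N/\sqrt k))$, we have $\sum a_i^2\ge(1-k^{-1/4})N$. Condition on such values.

Let $P_v$ be the sum of $a_i$ over $i\ne v$ with $v\in S_i$. Over the choice of graph it is a sum of independent terms, with mean $K\bar a+o(1)$, and (4) applies to $EP_v-P_v$. Let $\chi$ be 0 below $\ell-\sqrt k$, 1 above $\ell$, and linear in between. Then $\sum_v\chi(EP_v-P_v)$ has mean at least $\pi N$.

Expose the $NK$ random inputs of the subfunctions one at a time. Two outcomes for one input can be coupled so that the final graphs differ by at most one replacement in one $S_i$. This changes the sum by at most $2\sqrt{3/k}$. By Azuma's inequality the sum is at least $\pi N/2$, except with probability $\exp(-\pi^2N/96)$. So at least $\pi N/3$ variables are not light and have $P_v\le EP_v-\ell+\sqrt k$.

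Now condition on the graph as well. Let $Q_v$ be the sum of the entries newly read when $v$ is flipped. Different variables read different new entries, so the $Q_v$ are independent. By (4) and the Chernoff bound, at least $\pi^2N/6\ge N/k$ of our variables have $Q_v\ge\ell$, except with probability $\exp(-\pi^2N/24)$. For these variables,
$$g_v(x)=Q_v-P_v-a_v\ge2\ell-\sqrt k-k\bar a-4\ge(2-\varepsilon)ku-k\bar a.\qquad\square$$

*Sampled steepest descent* draws $k^2$ uniform variables at each step and flips the best one if it improves the guiding function.

**Theorem 1.**
Fix $\varepsilon\in(0,1)$ and $s>0$, and let $k$ be large. Run exact or sampled steepest descent, guided by $f$ or by $Avg(N(x))$. Whp the depth is at least
$$\big(2(1-e^{-s})-\varepsilon\big)uN$$
from step $\lfloor sN/k\rfloor$ onward, or at termination if that comes earlier.

**Proof:**
The neighborhood average of $F$ is $F+\frac1N\sum_vg_v$. The added term is at most $4k$ in absolute value. One flip changes it by $o(1)$, because whp every variable occurs in $O(\log N)$ subfunctions. Thus both guiding functions give each move the same gain up to $o(1)$, and the depth never falls more than $8k$ below an earlier value.

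Apply Lemma 3 with $\varepsilon/4$, and put $\Gamma=(2-\varepsilon/4)uN-F(x)$. Initially $\Gamma\le2uN$ whp. While $\Gamma\ge\varepsilon uN/4$, each of the first $\lfloor sN/k\rfloor$ exact steps finds an improving move and replaces $\Gamma$ by at most $(1-k/N)\Gamma+o(1)$.

A sampled step does the same unless it misses all the variables of Lemma 3. This has conditional probability at most $e^{-k}$, so whp it happens in at most a fraction $2e^{-k}$ of these steps. In both cases, by step $\lfloor sN/k\rfloor$ the value $\Gamma/(uN)$ has fallen to at most
$$\max\big(\varepsilon/4,\ 2e^{-s(1-2e^{-k})}\big)+o(1).\qquad\square$$

### 3.2 The global optimum

Much deeper solutions exist, so the limit proved in Section 4 is a limit on search.

**Lemma 4.**
For large $k$, whp $\max_xF(x)\ge N/11$.

**Proof:**
Let $\phi(\beta)=Ee^{\beta\xi}$ and $Z=\sum_xe^{F(x)/5}$. Then $EZ=2^N\phi(1/5)^N$, where $\phi(1/5)\ge1.02$. Put $\rho=\phi(2/5)/\phi(1/5)^2-1$, which is less than $1/8$.

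If $D$ is a uniformly random set of variables, then
$$\frac{EZ^2}{(EZ)^2}=E_D\prod_i\big(1+\rho P(S_i\cap D=\emptyset\mid D)\big)\le e^{-N/8}e^{\rho N}+e^{(3/4)^KN}.$$
Here we split according to whether $D$ has at most $N/4$ elements. By the Paley–Zygmund inequality, $\max F\ge5N\ln1.02-4$ with probability at least $e^{-(3/4)^KN}/8$. Changing one subfunction changes $\max F$ by at most 4. Since $5\ln1.02>1/11$, the bounded difference inequality finishes the proof. □

## 4. THE LIMIT OF LOOKAHEAD

### 4.1 Stable algorithms

An algorithm receives the graph, the tables and a random seed, and returns $X\in\{0,1\}^N$. Let $X^{(i)}$ be its output when only table $i$ is redrawn. The algorithm is **stable** if
$$\delta:=\sum_{i=1}^NE\,d(X,X^{(i)})^2=o(1).$$
Equivalently, redrawing a uniformly chosen table changes $o(\sqrt N)$ bits in root mean square.

A **lookahead search** has positive integer parameters $\alpha,r,C$, which may depend arbitrarily on $k$ but not on $N$. Each variable holds a bit and an arbitrary memory, initialized independently of the tables. The search repeats the following $CN$ times.

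1. Sample $\alpha$ uniform variables. The *region* consists of the variables within graph distance $r$ of them.
2. Read the bits and memories in the region, and all tables that involve it.
3. By any rule, alter the bits and memories of at most $r$ variables in the region.

The average of $f$ over a Hamming sphere of any radius multiplies each Walsh coefficient by a number that depends only on its order [14]. Its change under a flip of $v$ therefore depends only on the subfunctions containing $v$. So $r=1$ already allows every statistical lookahead of this kind, including mixtures of radii and radii that change over time. Larger $r$ allows exact lookahead of bounded depth. The memories allow Tabu rules.

**Lemma 5.**
Every lookahead search is stable.

**Proof:**
Explore a ball of radius $r$ in the graph. Until $N/2$ variables are found, the exploration is dominated by $r$ generations of a branching process with offspring $k(1+\mathrm{Bin}(N,3K/N))$. The size of that process has every exponential moment bounded uniformly in $N$. Hence, for each fixed $c>0$, all these balls have at most $c\ln N$ variables with probability $1-O(N^{-2})$.

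Fix such a graph, and run the search on both versions of table $i$ with the same seed. Mark the variables of $S_i$, and every variable on which the runs have ever differed. Let $Z$ count the marks. A step adds marks only if its region contains one. This has probability at most $\alpha cZ\ln N/N$, and at most $2r$ marks are added.

Thus $EZ^2$ grows by a factor of at most $1+8r^2\alpha c\ln N/N$ per step. For small $c$ its final value is at most $k^2\sqrt N$. This contributes $O(N^{-1/2})$ to $\delta$, and the exceptional graphs contribute $O(1/N)$. □

### 4.2 Revealing the tables in order

Consider a stable algorithm. Whp the graph satisfies Lemma 1 and, by Markov's inequality, $\delta$ is still $o(1)$ conditional on the graph and seed. Fix such a graph and seed.

Write $a\approx b$ if $a-b\to0$ in probability. All scaled quantities below are bounded in terms of $k$, so events of probability $o(1)$ can be ignored in their expectations.

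Let $m_p$ be the expectation of $X$ given the first $p$ tables, and let $t(p)=E|m_p(1-m_p)|$, with the product taken coordinatewise. We need three facts.

**(S1)** Suppose $a\in[-1,1]^N$ and the first $p$ tables are jointly independent of the later tables. Then $\langle a,m_{p'}-m_p\rangle\approx0$ for $p'\ge p$.

Indeed, by the Efron–Stein inequality, the variance of $\langle a,X\rangle$ given $a$ and the first $p$ tables has mean at most $\delta$. Replacing $X$ by $m_{p'}$ cannot increase it.

**(S2)** If $X,X'$ are the outputs on two landscapes that share exactly the first $p$ tables, then $d(X,X')\approx2t(p)$. Also $|m_p(1-m_p)|\approx t(p)$.

Indeed, $d(X,X')$ has variance $O(\delta)$ by Efron–Stein. Its mean given the shared tables is $2|m_p(1-m_p)|$.

**(S3)** The function $t$ decreases to $t(N)=0$ in steps of size $o(1)$.

Indeed, $t(p-1)-t(p)=E\|m_p-m_{p-1}\|^2\le E\,d(X,X^{(p)})\le\sqrt\delta$.

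### 4.3 Amortizing the entropy

A *test* is a formal sum $\Psi=\sum_{i=1}^3c_i[x_i]$ with real coefficients and points $x_i\in[0,1]^N$. Define
$$\Psi(F)=\sum_ic_iF(x_i),\qquad(\Psi,\Psi')=\sum_{i,j}c_ic'_je^{-d(x_i,x'_j)}.$$

A point chosen by an algorithm can have entropy of order $N$, which is too large for Lemma 2 to be useful. The next lemma spreads that cost over many runs.

**Lemma 6.**
Fix $A,R,M\ge1$, $\zeta\in(0,1)$ and an integer $B\ge1$, all independent of $k$ and $N$. Let $x^\circ\in\{0,1\}^N$ and a set $V$ be determined by the first $p$ tables. Let a set $U$ and a test $\Psi$ be determined by all the tables and some additional random choices, with coefficients bounded in terms of $k$. Suppose that whp:

- $\sum|c_i|\le A$ and $|V\cup U|\le M$;
- every $x_i$ equals $x^\circ$ outside $V\cup U$;
- $X$ and every $x_i$ are within distance $R$ of $x^\circ$, as measured by $d$.

Let $\Psi'$ be obtained by redrawing the later tables and the additional choices. Then
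$$\frac{E\Psi(F)}{uN}\le\sqrt{2\Big(E|U|+\frac{E|V|+\Lambda}B\Big)\Big(E(\Psi,\Psi)+(B-1)E|(\Psi,\Psi')|+\zeta\Big)}+o_k(1).$$
Here $\Lambda=C_0(R+\ln(AB/\zeta))$ for an absolute constant $C_0$, and the $o_k(1)$ term depends only on the fixed parameters.

**Proof:**
Set $\Psi=0$ when the listed conditions fail. Round all coefficients and coordinates, independently and without bias, to neighboring multiples of $1/\lceil L\rceil$. By multilinearity this preserves $E\Psi(F)$. It moves each point by at most $M/L$ in the norm $|\cdot|$, and changes $(\Psi,\Psi)$ and $(\Psi,\Psi')$ by $o_k(1)$.

*The runs.* Take a complete binary tree of height $n$, where $k/L\le2^n<2k/L$. For $1\le h\le n$ and a large absolute constant $C_1$, put
$$d_h=4R+5+4\ln(C_1A^2B/\zeta)+\frac{2^h}{(h+2)^2}.$$
Let $p_h$ be the least index with $2t(p_h)\le d_h$. Since $d_h$ increases, $p_h$ is nonincreasing. We can therefore give each leaf $\gamma$ a landscape $F^\gamma$ so that leaves whose paths meet at height $h$ share exactly the first $p_h$ tables. By (S2) and (S3), their outputs have expected distance at most $d_h$. That distance is $\approx d_h$ unless $p_h=0$.

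From each $F^\gamma$ make $B$ landscapes $F^{\gamma,b}$ by keeping the first $p$ tables and redrawing the rest. Let $\Psi^{\gamma,b}$ be their tests. We apply Lemma 2 to
$$G=\sum_{\gamma,b}\Psi^{\gamma,b}(F^{\gamma,b}),$$
taking the list of tests as the index. Note that $EG=2^nB\,E\Psi(F)$.

*Entropy.* The $B$ copies at a leaf share $x^\circ$ and $V$. The point $x^\circ$ at the first leaf costs at most $N\ln2\le2^nu^2N$. Describe each later $x^\circ$ by its difference from that of the previous leaf. There are $2^{n-h}$ consecutive pairs that meet at height $h$, each at expected distance at most $d_h+2R+o(1)$. Since $\sum_h(h+2)^{-2}$ converges, (3) bounds the total entropy of these points by $2^n\Lambda u^2N$.

The sets $V$ and $U$ are also covered by (3). Given them, the coordinates and coefficients of one test cost $O(M(N/k)\ln L)=o_k(1)u^2N$. The entropy of the index is therefore at most
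$$2^nu^2N\big(\Lambda+E|V|+B\,E|U|+o_k(1)\big).\tag{5}$$

*Variance.* Freeze the tests, as Lemma 2 requires. By (1), the terms within one leaf contribute on average at most
$$NB\big(E(\Psi,\Psi)+(B-1)E|(\Psi,\Psi')|+o_k(1)\big).\tag{6}$$

Now take two leaves that meet at height $h$. If $p_h=0$, their landscapes are independent. Otherwise, whp their test points are at distance at least $d_h-4R-3$. By (2), the covariances between one leaf and all the others total on average at most
$$4A^2B^2N\sum_{h\le n}2^h\,\omega(d_h-4R-4)+o(N).$$
The series $\sum_h2^h\exp(-2^h/(4(h+2)^2))$ converges. Hence the exponential part of $\omega$ contributes at most $NB\zeta$ when $C_1$ is large. The logarithmic part contributes $o_k(1)N$, because
$$\frac8k\sum_{h\le n}2^h\ln\frac{ek(h+2)^2}{2^h}=O\Big(\frac{\ln L}L\Big).$$

Add these terms to (6) and multiply by $2^n$. Lemma 2 with (5), divided by $2^nB\,uN$, gives the claim. □

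### 4.4 The sharp bound

**Theorem 2.**
For every $\varepsilon>0$ there is a $k_0$ such that, for every fixed $k\ge k_0$, every stable algorithm satisfies $F(X)\le(2+\varepsilon)uN$ whp.

We follow $m_p$ as the tables are revealed, but record a coordinate only once it has a noticeable chance of differing from a base point. Selecting new coordinates gains depth at rate at most $2u$. Updating coordinates already selected gains nothing to leading order.

**Proof:**
Choose a large integer $T$, then $\theta\le1/(12T)$ with $1/\theta$ an integer, then a small $\zeta>0$. None of these depends on $k$. Put $J=T/\theta^2$.

*Step 1: stages.* For $0\le j\le J$, stage $j$ reveals the first $p(j)$ tables, where $p(j)$ is the least index with $t(p(j))\le T-j\theta^2$. Write $t_j=t(p(j))$. By (S3), $t_j-t_{j+1}\le\theta^2+o(1)$. Also $t_0=T-o(1)$ unless $p(0)=0$, and $m_{p(J)}=X$.

Let $x^\circ$ be a Boolean point nearest to $m_{p(0)}$. For $y\in[0,1]^N$, let $x^\circ\oplus y$ have coordinate $y_v$ where $x^\circ_v=0$ and $1-y_v$ where $x_v^\circ=1$. Define $y_j$ by $m_{p(j)}=x^\circ\oplus y_j$. Then $(y_j)$ is a martingale.

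Put $Y=|y_0|$. Since the coordinates of $y_0$ are at most $1/2$, we have $EY\le2T$, and whp $Y\le2T+o(1)$. Facts (S1) and (S2) give
$$|y_j|\approx Y,\qquad\|y_j\|^2\approx Y-t_j,\qquad\|y_{j+1}-y_j\|^2\approx t_j-t_{j+1}.\tag{7}$$
Define the test $\Phi(y)=e^{|y|-Y}[x^\circ\oplus y]$. Then
$$(\Phi(y),\Phi(y'))=e^{2\langle y,y'\rangle-2Y}.\tag{8}$$

*Step 2: a threshold.* For a number $y\in[0,1]$, the sum of
$$\eta\,1_{y\ge\eta}+(y^2/\eta)\,1_{y<\eta}$$
over $\eta=1/2,1/4,\dots$ is at most $4y$. Average over $\eta=2^{-s}$ with $s_0\le s<2s_0$. If $s_0\ge8(J+1)T/\zeta$, some such $\eta$ satisfies
$$\sum_jE\Big[\eta\,\big|\{v:y_{j,v}\ge\eta\}\big|+\eta^{-1}\|y_j1_{y_j<\eta}\|^2\Big]\le\zeta.\tag{9}$$

We will use Lemma 6 with $B=1/\eta$, $A=3/\theta$, $R=3T$ and $M=3T(J+1)/\eta+3T/\theta$. Take $s_0$ large enough that every candidate $\eta$ has $\eta\le\zeta$, $\eta\Lambda\le\zeta$ and $12\eta T\le\theta^2$. The candidates form a finite set that does not depend on $k$, $N$ or the algorithm.

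Let $V_j$ be the set of $v$ with $y_{i,v}\ge\eta$ for some $i\le j$. Put
$$z_j=y_j1_{V_j},\qquad w_j=y_{j+1}1_{V_{j+1}\setminus V_j},\qquad a_j=E|w_j|.$$
Since $y_J$ is Boolean, $z_J=y_J$. Thus $EF(X)=E\Phi(z_J)(F)+o(N)$.

*Step 3: one stage.* Fix $j<J$. Write $w=w_j$ and $z=y_{j+1}1_{V_j}$, so that $z_{j+1}=z+w$ with disjoint supports. Split $\Phi(z_{j+1})-\Phi(z_j)$ into three tests:
$$\begin{aligned}\Psi_1&=\Phi(z)-\Phi(z_j),\\ \Psi_2&=\theta^{-1}\big(\Phi(z+\theta w)-\Phi(z)\big),\\ \Psi_3&=\Phi(z+w)-\theta^{-1}\Phi(z+\theta w)+(\theta^{-1}-1)\Phi(z).\end{aligned}$$
We bound each by Lemma 6 with $p=p(j)$ and $V=V_j$. Primes denote the redrawn copy.

Given stage $j$, the mean of $w$ is coordinatewise at most $y_j1_{V_j^c}$. So (9) and the choice of $s_0$ give
$$(E|V_j|+\Lambda)/B\le2\zeta,\qquad B\,E\langle w,w'\rangle\le\zeta.\tag{10}$$

Below we sometimes round coordinates independently and without bias. This changes $|\cdot|$ by $\approx0$ and preserves the mean of the multilinear function $F$. Hence it changes $E\Psi(F)$ by $o(N)$. Every argument of $\Phi$ has norm $|\cdot|$ at most $Y+o(1)$ whp, and the conditions of Lemma 6 follow.

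*The first test.* Take $U=\emptyset$. By (8), $E(\Psi_1,\Psi_1)\le2+o(1)$. By (S1), each of $\langle z,z'\rangle$, $\langle z,z_j\rangle$ and $\langle z',z_j\rangle$ is $\approx\|z_j\|^2$. So $(\Psi_1,\Psi_1')\approx0$, and
$$E\Psi_1(F)/(uN)\le4\sqrt\zeta+o_k(1).\tag{11}$$

*The second test.* Replace $\theta w$ by a Boolean rounding $W$, and let $U$ be its support. Then $E|U|=\theta a_j$. By (8),
$$(\Psi_2,\Psi_2')=\theta^{-2}e^{2\langle z,z'\rangle-2Y}\big(e^{2\langle W,W'\rangle}-1\big),$$
and the same formula holds without primes.

Whp $|W|\le3\theta T$, and $\|z\|^2\le Y-t_{j+1}+o(1)$ by (7). Therefore
$$E(\Psi_2,\Psi_2)\le2\theta^{-1}a_je^{6\theta T-2t_{j+1}}+o(1).$$
Whp the cross term lies between 0 and $4\theta^{-2}\langle W,W'\rangle$, whose mean is $4E\langle w,w'\rangle$. With (10), we obtain
$$\frac{E\Psi_2(F)}{uN}\le\sqrt{2(\theta a_j+2\zeta)\big(2\theta^{-1}a_je^{6\theta T-2t_{j+1}}+5\zeta\big)}+o_k(1).\tag{12}$$

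*The third test.* This time replace $w$ by a vector $W$ in which the coordinates below $\theta$ are rounded to $0$ or $\theta$. Its support $U$ has $E|U|\le a_j/\theta$. By (7), whp
$$\|w\|^2\le2\|y_{j+1}-y_j\|^2+2\eta|y_j|\le\tfrac52\theta^2+o(1).$$
Hence whp $\|W\|^2\le3\theta^2+\theta|w|\le1/2$.

Expand (8) as a power series. The terms of degree 0 and 1 in $\langle W,W'\rangle$ cancel, leaving
$$(\Psi_3,\Psi_3')=e^{2\langle z,z'\rangle-2Y}\sum_{i\ge2}(1-\theta^{i-1})^2\frac{(2\langle W,W'\rangle)^i}{i!}.$$
Whp this lies between 0 and $4\langle W,W'\rangle^2\le2\langle W,W'\rangle$. The same holds without primes. Using $|w|\le3T$, we get $E(\Psi_3,\Psi_3)\le72\theta^4+24\theta^2Ta_j+o(1)$. Thus
$$\frac{E\Psi_3(F)}{uN}\le\sqrt{2(a_j/\theta+2\zeta)(72\theta^4+24\theta^2Ta_j+3\zeta)}+o_k(1).\tag{13}$$

As $\zeta\to0$, the sum of the bounds (11)–(13), without the $o_k(1)$ terms, tends to at most
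$$2e^{3\theta T}a_je^{-t_{j+1}}+12\theta^{3/2}\sqrt{a_j}+7\sqrt{\theta T}\,a_j.\tag{14}$$
The convergence is uniform over $0\le a_j\le2T$ and $t_{j+1}\ge0$.

*Step 4: the initial term.* If $p(0)=0$, then $\Phi(z_0)$ is a fixed test and $E\Phi(z_0)(F)=0$.

Otherwise round the coordinates of $z_0$ below $1/T$ to $0$ or $1/T$, obtaining $W$ with support $U$. Then $E|U|\le2T^2$, and whp $\|W\|^2\le Y-T+3$ by (7). So $(\Phi(W),\Phi(W))\le e^{6-2T}$ whp. Apply Lemma 6 with $p=p(0)$, $V=\emptyset$, $B=1$, $A=2$, $R=3T$, $M=3T^2$, and $e^{-2T}$ in place of $\zeta$. This gives
$$E\Phi(z_0)(F)/(uN)\le O(Te^{-T})+o_k(1).$$

*Step 5: summation.* Let $b_j=E|y_j1_{V_j^c}|$. The martingale property gives $a_j=b_j-b_{j+1}$, and $b_J=0$. Outside $V_j$ all coordinates of $y_j$ are below $\eta$, so $b_j\le t_j/(1-\eta)$. The weights $e^{-t_{j+1}}$ are nondecreasing in $j$. Summation by parts therefore gives
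$$\sum_ja_je^{-t_{j+1}}\le\frac1{1-\eta}\sum_j(t_j-t_{j+1})e^{-t_{j+1}}\le\frac{e^{\theta^2+o(1)}}{1-\eta}\int_0^\infty e^{-t}\,dt.$$
Also $\sum a_j\le2T$, and so $\sum\sqrt{a_j}\le\sqrt{2TJ}=\sqrt2\,T/\theta$.

Sum (14) over $j$ and add Step 4. Letting $N\to\infty$, then $k\to\infty$, then $\zeta\to0$, we bound $EF(X)/(uN)$ by
$$2e^{3\theta T+\theta^2}+31\,T^{3/2}\sqrt\theta+O(Te^{-T}).$$
Taking $T$ large and then $\theta$ small makes this less than $2+\varepsilon/2$. No choice depended on the algorithm, so neither does $k_0$.

*Step 6: concentration.* Keep only the subfunctions whose variables each occur at most $\Delta$ times. Redrawing table $i$ changes their total depth at the output by at most $4+4\Delta(N/k)\,d(X,X^{(i)})$. By Efron–Stein, this total has variance $o(N^2)$ given the graph and seed. The expected fraction of omitted subfunctions tends to 0 as $\Delta\to\infty$, uniformly in $N$. Hence $F(X)$ is whp within $o(N)$ of its conditional mean. □

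**Corollary:** Fix $\varepsilon>0$ and let $k$ be large. For any fixed $C\ge1$, sampled steepest descent run for $CN$ steps ends whp at a depth between $(2-\varepsilon)uN$ and $(2+\varepsilon)uN$, whether it is guided by $f$ or by $Avg(N(x))$. Every stable algorithm, and in particular every lookahead search, whp attains at most $1+\varepsilon$ times the final depth of plain exact steepest descent.

This follows from Theorems 1 and 2 and Lemma 5.

## 5. CONCLUSIONS AND DISCUSSION

On random NK- and NKq-Landscapes with large $k$, the best depth available to stable algorithms is $(2+o_k(1))N\sqrt{\ln k/k}$. A search that compares only single flips attains it. Within this class, larger averaging radii, deeper bounded lookahead and Tabu memory can change only lower order terms. The depth attained is a vanishing fraction of the optimum.

The result does not conflict with the gains reported in [16] for NKq-Landscapes, since those experiments use $K\le8$. It shows that, for stable searches, such gains cannot remain a fixed fraction of the depth as $K$ grows, even when $q=2$.

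Theorem 2 has not been proved for exact steepest descent, or for the buffer implementation in [16]. Both can follow arbitrarily long chains of newly improving moves, and we do not know whether they are stable. For exact descent we have only the lower bound of Theorem 1. If either procedure, under any surrogate, exceeds the constant 2 for arbitrarily large $k$, then redrawing a single table must change $\Omega(\sqrt N)$ of its output bits in root mean square, for infinitely many $N$. Whether this happens is open.
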